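# COUNTING FACETS: BOUNDED-LOSS REPAIR FOR INEXACT FIXED-POINT ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy values of a nonexpansive map can be repaired online so that consecutive replies are no farther apart than their queries. Such repair is lossless only in maximum-norm spaces. We ask where it loses at most a constant factor over an arbitrarily long trajectory. In finite dimension, this happens exactly when the unit ball is a polytope. A water-filling rule proves sufficiency using one stored edge and no error bound. Conversely, any rule with loss $A$ in dimension $d$, even with unlimited memory and randomization, forces the ball to have at most $2dA^{d-1}$ facets. The optimal loss is exactly $2$ for the span seminorm on three or more coordinates, and $d-1$ for $\ell_1^d$. In Euclidean space it is $\sqrt{k+1}$ after $k$ steps. Every nonpolyhedral semialgebraic norm has loss of order $\sqrt k$. In the plane we determine the loss of every norm at every horizon, up to absolute constants, and every growth exponent in $[0,1/2]$ occurs.

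## 1 Introduction

Halpern iteration reduces the residual of a nonexpansive map at rate $O(1/k)$ (Halpern, 1967; Sabach & Shtern, 2017), but evaluation errors of size $M$ can add a term of order $kM$. Anonymous (2026) removes this accumulation by *repair*: each estimate is moved so that its distance from the previous reply is at most the distance between the two queries. In the maximum norm, coordinate clipping does this without increasing the largest error. That paper proves that no other norm permits lossless repair. It also finds the Euclidean one-step factor $\sqrt2$, and leaves the factor over a whole trajectory undetermined.

Stability needs less than losslessness. Any loss factor independent of the horizon gives residual $O(1/k+M)$. A two-query obstruction cannot tell whether a loss is paid once or keeps compounding. We therefore ask: *in which norms can repair continue forever at a bounded loss, and how fast does the loss grow in the others?*

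The answer comes from the convex hull of all errors that a rule can produce. When the true value moves at full speed toward a facet of the unit ball, the rule cannot reduce its error normal to that facet. Noise meanwhile hides a unit displacement along the facet. The error set must therefore contain a large flat face for each facet of the ball, however small that facet is. A bounded set has room for only finitely many such faces. We make three contributions:

- **A characterization of bounded loss.** Horizon-independent loss is possible exactly for polyhedral norms. One stored edge then suffices on every polyhedral domain, with no nonexpansive retraction assumed.
- **Growth laws.** Semialgebraic norms have either bounded loss or loss of order $\sqrt k$. In the plane, a packing number of the ball's normal directions determines the loss.
- **Exact constants.** We compute the optimal loss for the Euclidean norm, the $\ell_1$ norm and the span seminorm. The span constant does not grow with the dimension.

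## 2 Related Work

**Repair and inexact anchoring.** The model and its use in Halpern iteration are due to Anonymous (2026), whose classification rests on the ball-intersection theorem of Nachbin (1950). Errors can also be controlled by changing the iteration (Diakonikolas et al., 2026; Yoon & Loizou, 2026). Lee (2026, Theorem 2) proves that dual Halpern iteration has an error term $O(M\log k)$ in every normed space. For a fixed polyhedral norm, Corollary 2 removes that logarithm, and for the span seminorm it does so uniformly in the dimension.

**Pursuit with imprecise observations.** Repair is a pursuit game between players of equal speed. Rote (2003) showed that, under bounded observation error, a Euclidean evader gains distance $\Theta(t^{1/3})$ in time $t$. Problem 3 of the 2017 International Mathematical Olympiad is a discrete version, and Klein & Suri (2013) treat relative errors. Euclidean unboundedness is thus essentially known, and our lower bounds use the same hidden sideways move. We know of no earlier classification of the norms that permit bounded tracking error.

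**Polyhedral stability.** Invariant convex sets with prescribed faces appear in vector balancing games (Bárány, 1979) and in the Skorokhod problem (Dupuis & Ishii, 1991). Vertex decompositions and vertex–facet slacks are used in conditional gradient methods (Garber & Hazan, 2016; Beck & Shtern, 2017). Our facet count adapts the bound of Busemann & Petty (1956) on the surface area of a unit ball.

## 3 Bounded-loss repair: mechanism and guarantees

We first construct a rule for polyhedral norms and apply it to Halpern iteration. We then prove that no other norm admits bounded loss and quantify the failure.

**Setting.** Let $X$ be a real normed space of finite dimension $d\ge2$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Let $C\subset X$ be nonempty, closed and convex. A *rule* sees queries $x_0,\dots,x_j\in C$ and estimates $v_0,\dots,v_j\in X$, and returns $y_j\in C$ with

$$\|y_j-y_{j-1}\|\le r_j:=\|x_j-x_{j-1}\|\qquad(j\ge1).$$

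A *one-edge* rule computes $y_j$ from $y_{j-1}$, $v_j$ and $r_j$ alone. For a nonexpansive map $T:C\to C$, put

$$z_j=T(x_j),\qquad \delta_j=\|v_j-z_j\|,\qquad E_j=\|y_j-z_j\|,\qquad M=\max_{j\le k}\delta_j.$$

The rule receives neither $T$ nor $M$. It has *loss $A$ at horizon $k\ge1$* if $\max_{j\le k}E_j\le AM$ for all maps, queries and estimates. Let $A_k(X,C)$ be the infimum of the attainable losses, and set $A_\infty=\sup_kA_k$. We omit $C$ when $C=X$. Constant maps show that $A_k\ge1$ when $C$ has an interior point.

Randomization does not lower these quantities, even if errors are measured in expectation. Averaging each reply over the seed gives a deterministic rule, and convexity preserves all the constraints and bounds.

Let $\mathcal F$ be the set of exposed points of the dual ball. Thus $f\in\mathcal F$ when $f$ is the only norm-one functional with $f(b_f)=1$, for some unit vector $b_f$. By Straszewicz's theorem, every extreme point of the dual ball is a limit of points of $\mathcal F$. Hence $\|x\|=\sup_{f\in\mathcal F}f(x)$. The set $\mathcal F$ is finite exactly when $B$ is a polytope, and it then indexes the facets.

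### 3.1 Water-filling repair and error control

Suppose $B$ is a polytope. Call a finite set $P$ of unit vectors *admissible* for $C$ if all $a,v\in C$ have a decomposition

$$v-a=\sum_{i=1}^d\lambda_ip_i,\qquad p_i\in P,\quad\lambda_i\ge0,\quad\sum_i\lambda_i=\|v-a\|,$$

such that $a+\sum_i\mu_ip_i\in C$ whenever $0\le\mu_i\le\lambda_i$. For $C=X$, the vertices of $B$ are admissible. Define the smallest positive slack

$$\sigma=\min\{1-f(p):f\in\mathcal F,\ p\in P,\ f(p)<1\}\in(0,2].$$

For estimates in $C$, start with $y_0=v_0$. At stage $j$, accept $v_j$ if $\|v_j-y_{j-1}\|\le r_j$. Otherwise decompose $v_j-y_{j-1}$ and set

$$y_j=y_{j-1}+\sum_i(\lambda_i-L)_+p_i,\qquad\text{where }L>0\text{ solves }\sum_i(\lambda_i-L)_+=r_j.\tag{1}$$

**Lemma 1 (Water-filling repair).** *If $B$ is a polytope, every nonempty polyhedron $C$ has an admissible set. For any admissible set and estimates in $C$, the rule (1) satisfies*

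$$E_j\le\max\Big\{E_{j-1},\ \delta_j+\Big(1-\frac\sigma d\Big)(E_{j-1}+\delta_j)\Big\}.\tag{2}$$

*Its loss is at most $2d/\sigma-1$ at every horizon. Allowing estimates outside $C$ costs at most a further factor two.*

Each facet functional falls into one of two cases. Either the reply moves at full speed in that direction and loses no ground, or the rejected part of the estimate has a fixed fraction of slack in that direction (Appendix A).

### 3.2 Halpern stability

The residual argument of Anonymous (2026, Theorem 2) uses the maximum norm only through the repair bound. It therefore extends as follows.

**Corollary 2 (Residual under bounded loss).** *Run $x_{j+1}=\frac2{j+3}x_0+\frac{j+1}{j+3}y_j$ with a rule of loss $A$ at horizon $k$. If $C$ has diameter $D$, then*

$$\|x_k-T(x_k)\|\le\frac{4D}{k+2}+AM.$$

*If $C$ is possibly unbounded and $T$ has a fixed point $x^*$, the residual is at most $8\|x_0-x^*\|/(k+2)+3AM$.*

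### 3.3 The geometry required by bounded loss

A *test* is a pair $(f,S)$, where $f\in\mathcal F$ and $S$ is a nonempty subset of $B$ on which $f$ is constant. The *central test* for $f$ has $S=B\cap\ker f$. Write $h_K(f)=\max_{x\in K}f(x)$. The next lemma turns an arbitrary history-dependent rule into a single convex set.

**Lemma 3 (Error sets have flat faces).** *Suppose $C$ has an interior point, and fix finitely many tests. If a rule has loss $A$ at horizon $k$, there is a compact convex set $K\subset AB$ such that each test $(f,S)$ has a vector $a$ with*

$$a+S\subset\{x\in K:f(x)\ge h_K(f)-3A/k\}.\tag{3}$$

*If $A=A_\infty(X,C)$ is finite, the same conclusion holds with $3A/k$ replaced by zero.*

The set of possible errors at stage $j+1$ contains a copy of $S$ almost as far out, in direction $f$, as any error at stage $j$. Averaging these sets over time makes the discrepancy telescope (Appendix B.1).

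**Theorem 4 (Bounded loss characterizes polyhedral geometry).** *The following are equivalent:*

1. *$B$ is a polytope.*
2. *Every nonempty polyhedron in $X$ admits a one-edge rule with one finite loss at all horizons.*
3. *$A_\infty(X,C)<\infty$ for some closed convex $C$ with an interior point.*

*For any $C$ as in the third statement, the number of facets of $B$ satisfies*

$$|\mathcal F|\le 2d\,A_\infty(X,C)^{d-1}.\tag{4}$$

In particular, bounded-loss repair on norm balls characterizes polyhedral norms. At loss one, (4) allows only $2d$ facets, so $B$ is a parallelotope and $X$ is isometric to $\ell_\infty^d$. This recovers the all-horizon form of the earlier classification. The proof compares the area of the faces in Lemma 3 with the surface area of $AB$ (Appendix B.2).

### 3.4 Growth with the horizon

Since (3) holds at each finite horizon, it also gives rates.

**Theorem 5 (Square-root growth).** *Every $X$ has a one-edge rule on $C=X$ with loss at most $\sqrt{d(k+1)}$. If $\mathcal F$ contains a $C^2$ arc with nonzero velocity, there is $c_X>0$ such that $A_k(X,C)\ge c_X\sqrt k$ for every $C$ with an interior point. Such an arc exists whenever $B$ is semialgebraic and is not a polytope.*

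Thus $A_k(X)\asymp\sqrt k$ for $\ell_p^d$ with $1<p<\infty$, and for the spectral and nuclear norms on matrices of size at least $2\times2$. The same holds for the maximum norm over the *complex* numbers.

Other rates occur outside the semialgebraic class. For $d=2$, use John's theorem to choose a Euclidean norm with $\|x\|\le|x|\le\sqrt2\|x\|$. Let $\Theta\subset\mathbb R/2\pi\mathbb Z$ be the set of directions of the functionals in $\mathcal F$. Let $N(\varepsilon)$ be the largest number of points of $\Theta$ with pairwise angular distances greater than $\varepsilon$.

**Theorem 6 (The loss of every planar norm).** *For $d=2$ and every $k\ge1$,*

$$\frac{\Phi_k}{46}\le A_k(X)\le68\,\Phi_k,\qquad\Phi_k=\inf_{\varepsilon>0}\{N(\varepsilon)+k\varepsilon\}.$$

*The upper bound uses one-edge rules, which may depend on $k$.*

The rule projects in an auxiliary norm whose boundary is almost flat near each direction in $\Theta$ (Appendix C.2). With (4), the theorem places $A_\infty$ between $m/4$ and $68m$ for every $m$-gon, whatever its shape.

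Any closed $\pi$-periodic set $\Theta$ containing the multiples of $\pi/2$ arises in this way: take the dual ball to be the convex hull of the corresponding Euclidean unit vectors. Cantor sets with $N(\varepsilon)\asymp\varepsilon^{-s}$, $0<s<1$, give $A_k\asymp k^{s/(1+s)}$. Adjoining the angles $2^{-i}$ and their antipodes to the coordinate directions gives $A_k\asymp\log(k+1)$.

## 4 Exact losses

### 4.1 Does the Euclidean one-step loss compound?

It does, through the addition of squared errors.

**Theorem 7 (Euclidean trajectory coefficient).** *For every closed convex $C\subset\ell_2^d$ with an interior point, $A_k(\ell_2^d,C)=\sqrt{k+1}$. Projecting onto $y_{j-1}+r_jB$ and then onto $C$ attains this value, with $E_k^2\le\sum_{j=0}^k\delta_j^2$.*

The proof combines the projection calculation of Anonymous (2026, Lemma 13) with Rote's sideways move (Appendix D.1).

### 4.2 Must the polyhedral loss grow with dimension?

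The span seminorm $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$ is a norm on $X_{\rm sp}=\mathbb R^{d+1}/\mathbb R\mathbf1$. Undiscounted Bellman operators are nonexpansive in it. *Midrange clipping* takes the representative of $v_j-y_{j-1}$ whose maximum and minimum sum to zero. It clips each coordinate to $[-r_j/2,r_j/2]$ and adds the result to $y_{j-1}$.

**Theorem 8 (Two sharp polyhedral constants).** *Let $d\ge2$.*

1. *$A_\infty(\ell_1^d,C)=d-1$ when $C$ is the whole space or a coordinate box with an interior point. Soft thresholding attains this value.*
2. *$A_\infty(X_{\rm sp},C)=2$ when $C$ is the whole space or a ball of positive radius. Midrange clipping attains this value.*

*On a box or ball, each estimate is first clipped to the domain.*

On span balls, Corollary 2 therefore gives residual $4D/(k+2)+2M$ with $O(d)$ state and work per step. In both geometries, no amount of memory improves on one edge (Appendix D.2).

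## 5 Discussion and Conclusion

Lossless repair requires a parallelotope, but horizon-independent loss requires only finitely many facets. One-edge stabilization thus extends to all polyhedral norms and domains.

Our lower bounds use collinear queries. They apply to rules that must work for every query sequence, and they do not bound the residual of arbitrary solvers. Indeed, in Euclidean space the logarithmic error term of Lee (2026) is asymptotically smaller than the one supplied by optimal repair.

Two questions remain open. For $d\ge3$, we do not know whether the loss is bounded by a function of the number of facets alone. We also do not know whether any norm has $1<A_\infty<2$.

## References

Anonymous. One edge is enough: Error-preserving repair for stochastic fixed-point iteration. Submitted to ICLR 2027, 2026.

Imre Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 26, 1979.

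Amir Beck and Shimrit Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164, 2017.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Herbert Busemann and Clinton M. Petty. Problems on convex bodies. *Mathematica Scandinavica*, 4, 1956.

Jelena Diakonikolas, Cristóbal Guzmán, and David Martínez-Rubio. Oracle complexity of stochastic fixed-point equations with nonexpansive maps. arXiv:2609.09524, 2026.

Paul Dupuis and Hitoshi Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35, 1991.

Dan Garber and Elad Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26, 2016.

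Benjamin Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73, 1967.

Kyle Klein and Subhash Suri. Trackability with imprecise localization. arXiv:1312.6573, 2013.

Jongmin Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

Leopoldo Nachbin. A theorem of the Hahn–Banach type for linear transformations. *Transactions of the American Mathematical Society*, 68, 1950.

Günter Rote. Pursuit-evasion with imprecise target location. In *ACM–SIAM Symposium on Discrete Algorithms*, 2003.

Shoham Sabach and Shimrit Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27, 2017.

Rolf Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

TaeHo Yoon and Nicolas Loizou. Direct acceleration of stochastic root-finding without variance reduction and regularization. arXiv:2608.12043, 2026.

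**Guide to the appendix.** Appendix A treats water-filling and the residual bound. Appendix B proves the classification, Appendix C the growth laws, and Appendix D the exact constants. The named results from convex geometry can be found in Schneider (2014).

## A Water-filling and Halpern stability

**Proof of Lemma 1.** Write $C=\{x:g_l(x)\le c_l\text{ for all }l\}$ with finitely many linear functionals $g_l$. For $f\in\mathcal F$ and signs $s_l$, consider the polytope

$$\{x\in B:f(x)=1,\ s_lg_l(x)\ge0\text{ for all }l\}.$$

These finitely many polytopes have dimension at most $d-1$ and cover the unit sphere. Let $P$ consist of all their vertices. For $v\ne a$, Carathéodory's theorem writes $(v-a)/\|v-a\|$ as a convex combination of at most $d$ vertices of one polytope. Each $g_l$ has constant weak sign on that polytope. Hence $g_l(a+\sum_i\mu_ip_i)$ lies between $g_l(a)$ and $g_l(v)$ when $0\le\mu_i\le\lambda_i$, and $P$ is admissible.

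Now take any admissible set. The reply (1) lies in $C$ and within distance $r_j$ of $y_{j-1}$. If $v_j$ is accepted, (2) is immediate. Otherwise nonexpansiveness gives $\|z_j-y_{j-1}\|\le r_j+E_{j-1}$, and

$$v_j-y_j=\sum_i\min(\lambda_i,L)\,p_i.$$

The total weight $t$ of this sum satisfies

$$t=\|v_j-y_{j-1}\|-r_j\le E_{j-1}+\delta_j,\qquad t\le dL.$$

Fix $f\in\mathcal F$. If $f(p_i)=1$ whenever $\lambda_i>L$, then $f(y_j-y_{j-1})=r_j$, so $f(z_j-y_j)\le E_{j-1}$. This includes the case $r_j=0$. Otherwise some term of weight $L$ has $f(p_i)\le1-\sigma$, and

$$f(z_j-y_j)\le\delta_j+t-\sigma L\le\delta_j+(1-\sigma/d)\,t.$$

Since $\sigma\le d$, maximizing over $f$ proves (2).

The number $A=2d/\sigma-1\ge1$ solves $A=1+(1-\sigma/d)(A+1)$. Induction therefore gives $E_j\le AM$. Finally, replacing an outside estimate by a nearest point of $C$ moves it by at most $\delta_j$, because $z_j\in C$. □

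**Proof of Corollary 2.** Put $D'=\max_{j\le k}\|y_j-x_0\|$. Then $r_1\le D'/3$, and subtracting consecutive updates gives

$$r_{j+1}\le\frac{j+1}{j+3}r_j+\frac{2D'}{(j+2)(j+3)}.$$

By induction, $r_j\le2D'j/((j+1)(j+2))$ for $j\le k+1$. Hence

$$\|x_k-z_k\|\le r_{k+1}+\frac{2D'}{k+3}+E_k\le\frac{4D'}{k+2}+AM.$$

The first claim follows from $D'\le D$. For the second, put $R_0=\|x_0-x^*\|$. Since $\|y_j-x^*\|\le\|x_j-x^*\|+AM$, induction gives $\|x_j-x^*\|\le R_0+jAM/3$. Thus $D'\le2R_0+(k+3)AM/3$, and the claim follows from $4(k+3)\le6(k+2)$. □

## B Geometry of bounded loss

### B.1 Proof of Lemma 3

**The inputs.** Put $\eta=A/(2k)$ and fix a point $s^0\in S$ for each test. The norm is differentiable at $b_f$ with derivative $f$, and $S-s^0$ is a bounded subset of $\ker f$. We can therefore choose one large $t$ such that

$$\|tb_f+s-s^0\|\le r:=t+\eta$$

for every test and every $s\in S$. Translating and dilating the domain, together with the rule, does not change the loss. We may thus assume $C\supset(kr+1)B$.

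Fix a unit vector $u$ and use the queries $x_j=jru$. A *play* starts with $v_0=z_0=0$. At each stage $1\le j\le k$, it selects a test and a point $s\in S$, and sets

$$v_j=z_{j-1}+tb_f-s^0,\qquad z_j=v_j+s.$$

Then $\|v_j-z_j\|\le1$ and $\|z_j-z_{j-1}\|\le r$.

Every play comes from a nonexpansive self-map. Let $\ell$ be a norm-one functional with $\ell(u)=1$. Let $\varphi:\mathbb R\to C$ interpolate $\varphi(jr)=z_j$ linearly and be constant on each side of $[0,kr]$. Then $T=\varphi\circ\ell$ is nonexpansive and $T(x_j)=z_j$. Consequently $z_j-y_j\in AB$ in every play.

**The error sets.** Let $K_j\subset AB$ be the closed convex hull of the errors $z_i-y_i$, over all plays and all $i\le j$. Fix a test and $0\le j<k$. Choose a play and a stage $i\le j$ with $f(z_i-y_i)\ge h_{K_j}(f)-\eta$. Continue from stage $i$ using this test.

The estimate $v_{i+1}$ does not depend on the new choice of $s$, so neither does $y_{i+1}$. Hence $a_j=v_{i+1}-y_{i+1}$ satisfies $a_j+S\subset K_{j+1}$. Since $f(y_{i+1}-y_i)\le r$, every $s\in S$ satisfies

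$$f(a_j+s)=f(z_i)+t-f(y_{i+1})\ge h_{K_j}(f)-2\eta.$$

**Averaging.** Take the Minkowski average $K=\frac1k\sum_{j=1}^kK_j$ and put $a=\frac1k\sum_{j=0}^{k-1}a_j$. Then $a+S\subset K\subset AB$. Support functions are additive, so

$$f(a+s)\ge h_K(f)-\frac{h_{K_k}(f)-h_{K_0}(f)}k-2\eta\ge h_K(f)-\frac{3A}k.$$

For the last assertion, apply this result with loss $A_\infty+1/k$ and let $k\to\infty$. By Blaschke's selection theorem, the sets converge along a subsequence in the Hausdorff metric. The finitely many translation vectors converge along a further subsequence, and (3) passes to the limit. □

### B.2 Proof of Theorem 4

Lemma 1 shows that the first statement implies the second. Taking $C=X$ shows that the second implies the third. Assume the third, put $A=A_\infty(X,C)$, and choose distinct $f_1,\dots,f_m\in\mathcal F$.

Fix a Euclidean structure, identify functionals with vectors, and put $\nu_i=f_i/|f_i|$. Apply Lemma 3 to the central tests. It gives $K\subset AB$ whose face with outer normal $\nu_i$ contains a translate of $B\cap\nu_i^\perp$.

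We use three standard facts:

- The surface area measure $S_K$ assigns to a unit vector the $(d-1)$-volume of the face with that outer normal.
- The mixed volume $V(K,\dots,K,B)=\frac1d\int h_B\,dS_K$ is monotone in $K$ under inclusion.
- By Brunn's theorem, the central section of a symmetric convex body has the largest volume among parallel hyperplane sections.

The last fact gives $\operatorname{vol}_dB\le2h_B(\nu_i)\operatorname{vol}_{d-1}(B\cap\nu_i^\perp)$. Therefore

$$\frac m2\operatorname{vol}_dB\le\int h_B\,dS_K\le d\,V(AB,\dots,AB,B)=dA^{d-1}\operatorname{vol}_dB.$$

Every finite subset of $\mathcal F$ thus has at most $2dA^{d-1}$ elements. This proves (4) and shows that $B$ is a polytope. □

## C Growth of the loss

Both upper bounds project $v_j$ onto $Q_j=y_{j-1}+r_jB$, starting from $y_0=v_0$. The set $Q_j$ contains $y_{j-1}+z_j-z_{j-1}$. Hence every Euclidean outer normal $\nu$ of $Q_j$ at a point $y$ satisfies

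$$\langle\nu,z_j-y\rangle\le\langle\nu,z_{j-1}-y_{j-1}\rangle.\tag{5}$$

### C.1 Proof of Theorem 5

**Upper bound.** John's theorem gives a Euclidean norm with $\|x\|\le|x|\le\sqrt d\|x\|$. Let $y_j$ be the Euclidean projection of $v_j$ onto $Q_j$. Then $w=v_j-y_j$ is an outer normal at $y_j$, so (5) gives

$$\begin{aligned}|z_j-y_j|^2&=|z_j-v_j|^2-|w|^2+2\langle w,z_j-y_j\rangle\\&\le|z_j-v_j|^2+|z_{j-1}-y_{j-1}|^2.\end{aligned}\tag{6}$$

Summing yields $E_j^2\le d(j+1)M^2$.

**Lower bound.** Let $f,g$ be norm-one functionals with $\|g-f\|_*\le1$. Then

$$\max_{s\in B\cap\ker f}g(s)=\min_{\lambda\in\mathbb R}\|g-\lambda f\|_*\ge\tfrac12\|g-f\|_*.\tag{7}$$

The equality is the Hahn–Banach theorem. For the inequality, $\|g-\lambda f\|_*=\delta$ implies $\big||\lambda|-1\big|\le\delta$. Thus one of $\|g\pm f\|_*$ is at most $2\delta$, and $\|g+f\|_*\ge1\ge\|g-f\|_*$.

Shorten the arc and parametrize it as $f:[-1,1]\to\mathcal F$, with

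$$c|s-t|\le\|f(s)-f(t)\|_*\le1,\qquad\|f''\|_*\le\beta,$$

for constants $c,\beta>0$. Put $m=\lfloor\sqrt k\rfloor$ and $f_i=f(i/m)$ for $|i|\le m$. Given a rule with loss $A$, apply Lemma 3 to their central tests. Let $a_i\in K$ be the translation vectors and put $H_i=h_K(f_i)$. By (7) and then (3), for $|i|<m$,

$$H_{i+1}+H_{i-1}\ge(f_{i+1}+f_{i-1})(a_i)+\frac cm\ge2H_i-\frac{6A}k-\frac{\beta A}{m^2}+\frac cm.$$

Multiply by $m-|i|$ and sum. The weights total $m^2\le k$, so

$$4A\ge H_m+H_{-m}-2H_0\ge cm-(6+\beta)A.$$

Thus $A\ge c\lfloor\sqrt k\rfloor/(10+\beta)$.

If $B$ is semialgebraic, so is $\mathcal F$, by the Tarski–Seidenberg theorem. A semialgebraic set is a finite union of smooth submanifolds (Bochnak et al., 1998, Chapter 2). If $B$ is not a polytope, then $\mathcal F$ is infinite. One of these submanifolds then has positive dimension and contains the required arc. □

### C.2 Proof of Theorem 6

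**Lower bound.** Let a rule have loss $A\ge1$, and put $\varepsilon=30A/k$. Some quarter circle contains $m\ge N(\varepsilon)/4$ directions of $\Theta$ separated by more than $\varepsilon$. After a rotation, their functionals are positive multiples of $g_i=(1,\tau_i)$, with $|\tau_i|\le1$ and $\tau_{i+1}-\tau_i>\varepsilon$.

Apply Lemma 3 to their central tests. We have $\|g_i\|_*\le2$, and the $i$th test contains $\pm(-\tau_i,1)/\sqrt2$. The translation vectors $a_i\in K$ therefore satisfy

$$g_i(a_i)\ge h_K(g_i)-\frac{6A}k,\qquad h_K(g_l)\ge g_l(a_i)+\frac{|\tau_l-\tau_i|}{\sqrt2}.$$

Adding these inequalities for two consecutive indices, in both orders, gives

$$(g_{i+1}-g_i)(a_{i+1}-a_i)\ge\sqrt2(\tau_{i+1}-\tau_i)-12A/k.$$

Hence the second coordinate of $a_i$ increases by at least $\sqrt2-2/5>1$ at each step. It stays in $[-\sqrt2A,\sqrt2A]$, so $m\le1+2\sqrt2A\le4A$. Therefore $\Phi_k\le N(\varepsilon)+k\varepsilon\le46A$.

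**An auxiliary norm.** Fix $\varepsilon>0$, and put $N=N(\varepsilon)$ and $R=2(N+k\varepsilon)$. Choose a continuous $\pi$-periodic function $\psi$ with values in $[0,1]$, equal to one within distance $\varepsilon$ of $\Theta$ and zero beyond distance $2\varepsilon$. A largest separated subset is an $\varepsilon$-net of $\Theta$, so $\int_0^{2\pi}\psi\le6\varepsilon N$. Define

$$\rho=R+\frac\psi\varepsilon,\qquad\nu(\theta)=(\cos\theta,\sin\theta),\qquad p(\theta)=-\frac12\int_\theta^{\theta+\pi}\rho(s)\nu'(s)\,ds.$$

Then $p'=\rho\nu'$ and $p(\theta+\pi)=-p(\theta)$. The curve $p$ bounds a symmetric strictly convex body with $C^1$ boundary and outer normal $\nu(\theta)$ at $p(\theta)$. Its support function is

$$h(\theta)=\langle\nu(\theta),p(\theta)\rangle=\frac12\int_0^\pi\rho(\theta+s)\sin s\,ds\in[R,R+3N/2]\subset[R,2R].$$

The norm $G$ with this unit ball thus satisfies $|x|/(2R)\le G(x)\le|x|/R$.

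**The rule.** Let $y_j$ minimize $G(v_j-y)$ over $y\in Q_j$. Put $G_j=G(z_j-y_j)$ and $\mu=\sqrt2M$, so that $|z_j-v_j|\le\mu$. We claim that

$$G_j\le\max\{6\mu,\ (1-\varepsilon/R)^{-1}G_{j-1}\}.\tag{8}$$

Suppose $G_j>6\mu$. Then $v_j\ne y_j$, and we can write

$$v_j-y_j=t\,p(\theta),\qquad z_j-y_j=G_j\,p(\theta'),\qquad t>0.$$

Since $|t-G_j|\le\mu/R$ and $|p(\theta)|\le2R$, we get $|p(\theta)-p(\theta')|\le3\mu/G_j\le1/2$. Let $J$ be a shortest arc from $\theta$ to $\theta'$, with midpoint $\theta_0$. Projecting this chord onto $\nu'(\theta_0)$ gives

$$\int_J\rho(s)\cos(s-\theta_0)\,ds\le\tfrac12.$$

Since $\rho\ge2$, the arc has length at most $2\pi/3$. The cosine is then at least $1/2$ on $J$, so $\int_J\rho\le1$.

By optimality of $y_j$, the vector $\nu(\theta)$ is an outer normal of $Q_j$ at $y_j$. If $\nu(\theta')$ is also one, (5) gives $G_j\le G_{j-1}$.

Otherwise $r_j>0$, and $J$ contains an endpoint $\phi$ of the closed arc of outer normals at $y_j$, which may be a single direction. This endpoint is the direction of an extreme point of the dual ball, so $\phi\in\overline\Theta$. Within distance $\varepsilon$ of $\phi$ we have $\rho>1/\varepsilon$. The bound $\int_J\rho\le1$ therefore forces $|\theta'-\phi|\le\varepsilon$, and

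$$h(\phi)-\langle\nu(\phi),p(\theta')\rangle=\int_\phi^{\theta'}\rho(s)\sin(s-\phi)\,ds\le\varepsilon.$$

Applying (5) to $\nu(\phi)$ gives $G_j(h(\phi)-\varepsilon)\le G_{j-1}h(\phi)$. Since $h(\phi)\ge R$, this proves (8).

Finally, $G_0\le6\mu$ and $(1-\varepsilon/R)^k\ge1-k\varepsilon/R\ge1/2$. Hence $G_j\le12\mu$ for $j\le k$, and

$$E_j\le2RG_j\le48\sqrt2\,(N+k\varepsilon)M\le68(N+k\varepsilon)M.$$

Taking the infimum over $\varepsilon$ completes the proof. □

## D Exact constants

### D.1 Proof of Theorem 7

Euclidean projection onto $C$ is nonexpansive and fixes $z_j$ and $y_{j-1}$. Applying it after the projection onto $Q_j$ therefore preserves both (6) and the distance constraint. Starting from the projection of $v_0$ onto $C$ gives $E_k^2\le\sum_{j\le k}\delta_j^2$.

For the lower bound, fix a rule and $t>0$, and put $r=\sqrt{t^2+1}$. Use the queries, rescaling and interpolating maps of Appendix B.1. Present $v_0=0$, and choose $z_0=\pm u$ so that $E_0\ge1$.

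Given $E_{j-1}\ge1$, let $b=(z_{j-1}-y_{j-1})/E_{j-1}$ and choose a unit vector $s\perp b$. Present $v_j=z_{j-1}+tb$. Every reply satisfies

$$\langle b,v_j-y_j\rangle\ge E_{j-1}-(r-t)>0.$$

Set $z_j=v_j\pm s$, with the sign chosen so that $\langle z_j-v_j,v_j-y_j\rangle\ge0$. Then $\|z_j-z_{j-1}\|=r$, $\delta_j=1$, and

$$E_j^2\ge\big(E_{j-1}-(r-t)\big)^2+1.$$

As $t\to\infty$, we have $r-t\to0$, so the resulting lower bound on $E_k$ tends to $\sqrt{k+1}$. □

### D.2 Proof of Theorem 8

Write $\mathbf e_i$ for the coordinate vectors.

**The $\ell_1$ norm.** The set $P=\{\pm\mathbf e_i\}$ is admissible for the whole space and for boxes. The facet functionals are the sign vectors, so $\sigma=2$. Rule (1) is soft thresholding, and Lemma 1 gives loss $d-1$. Clipping an estimate to the box does not increase its error.

For the lower bound, give each sign vector $f$ the test $S=\{-f_i\mathbf e_i:1\le i\le d\}$. Take $K$ from the last assertion of Lemma 3, and let $\alpha=\max_{x\in K}\|x\|\le A_\infty$. Some sign vector has $h_K(f)=\alpha$. After changing coordinate signs, assume $f=\mathbf1$.

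Each point $a-\mathbf e_i$ then has coordinate sum $\alpha$ and norm at most $\alpha$, so its coordinates are nonnegative. Thus $a_i\ge1$ for every $i$, and $\alpha=\sum_ia_i-1\ge d-1$.

**The span seminorm: lower bound.** The facet functionals are $f(x)=x_i-x_l$ with $i\ne l$. Give each the test $S=\{\pm\mathbf e_m\}$ for some $m\notin\{i,l\}$. Define $K$ and $\alpha$ as above, and choose $f$ with $h_K(f)=\alpha$.

Both points $a\pm\mathbf e_m$ have span at most $\alpha$, while $a_i-a_l=\alpha$. Hence both numbers $a_m\pm1$ lie in $[a_l,a_i]$, and $\alpha\ge2$.

**The span seminorm: upper bound.** Consider one clipping step with radius $r$, translated so that its center is zero. Suppose $\operatorname{sp}(z)\le r+E$ and $\operatorname{sp}(z-v)\le\delta$, where $E\ge0$. We show that the output $y$ satisfies

$$\operatorname{sp}(z-y)\le\max\{E,\ \delta+E/2\}.\tag{9}$$

Represent $v$ with $\max v=-\min v$, and put $u=v-y$ and $w=z-y$. If $u=0$, the claim is immediate. Otherwise let $t=\max u=-\min u>0$. For all $i,l$ we have $w_i-w_l\le\delta+u_i-u_l$. There are four cases.

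- If $u_i>0>u_l$, then $y_i-y_l=r$, so $w_i-w_l\le E$.
- If $u_i\le0\le u_l$, then $w_i-w_l\le\delta$.
- If $u_i>0$ and $u_l\ge0$, then $w_i-w_l\le\delta+t$. Choose $m$ with $u_m=-t$. The first case also gives $w_i-w_l\le E+(w_m-w_l)\le E+\delta-t$. Averaging the two bounds gives $\delta+E/2$.
- If $u_i\le0$ and $u_l<0$, negate all vectors and exchange $i$ and $l$ to obtain the previous case.

This proves (9). Taking $E=E_{j-1}$ and $\delta=\delta_j$ gives $E_j\le2M$ by induction.

If $C$ is a span ball, first apply midrange clipping to $v_j$ with the center and radius of $C$. By (9) with $E=0$, this does not increase the input error. The reply then has the coordinatewise form

$$\max\{y_{j-1}+c_1\mathbf1,\ \min\{v_j,\ y_{j-1}+c_2\mathbf1\}\}$$

for scalars $c_1\le c_2$. A span ball is defined by inequalities $x_i-x_l\le c_{il}$. These are preserved by adding constant vectors and by taking coordinatewise maxima and minima. Hence the reply lies in $C$. □
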